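# Line Switching in Lossy Multi-Microgrids: A Universal Braess's Paradox and a Sharp Complexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how the small-signal stability of a multi-microgrid (multi-μG), modeled by swing equations with fixed voltage magnitudes, depends on which of its switchable lines are closed. Gholami and Sun gave a local stability certificate and observed that adding lines can violate it. We prove that the corresponding paradox for actual stability is universal: every family of topologies is exactly the set of stable topologies of some network. This holds even if the switched lines carry no current, all lines share an arbitrarily small positive R/X ratio, the graph is series-parallel, and only one microgrid violates the certificate, by an arbitrarily small amount. The certificate also marks an exact complexity threshold. If it is relaxed by any factor above one in lossy networks, then finding a stable topology, verifying all topologies, and finding a safe switching sequence become NP-, coNP-, and PSPACE-complete, respectively. Finally, for the first two tasks it is NP-hard to tell whether a small fixed fraction of the certified damping suffices or almost all of it is needed. These are worst-case results, proved with networks whose parameters span wide ranges.

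## I. Introduction

Reconfigurability is a main reason for organizing a distribution system as a multi-μG. Tie lines are opened and closed during restoration and as a corrective action [1]. An operator therefore needs to know which topologies are stable, and how much damping the microgrid interfaces must provide.

For lossy swing equations, Gholami and Sun [2], [3], building on Skar [4], certify an equilibrium point (EP) with positive synchronizing coefficients by one inequality per microgrid. The inequality becomes harder to satisfy when lines are added. In [2], this is interpreted as an analog of Braess's Paradox, and two remedies are proposed. In the distributed scheme, each microgrid retunes its interface until the inequality holds. In the coordinated scheme, retuning is combined with actions such as line switching. Since the inequality is only sufficient, two questions remain. How does *actual* stability depend on the topology? Can a coordinator with full information reliably do better than the local rule?

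Braess's Paradox in power grids has mostly been explained by the redistribution of flows. A new line can overload other lines, destroy the synchronous state, or weaken its stability [5]–[7]. Eigenvalue sensitivities have also been used to locate lines whose insertion is harmful [8]. In the present paper, switching changes no voltage and no flow, so the effect is purely dynamic.

A large literature develops less conservative certificates, including certificates for uniform R/X ratios [9], for asymmetric couplings [10], and for arbitrary interconnections [11]; see [12] for a survey. These can improve greatly on [2] for particular networks. We show that, for stability under all switch positions, no efficient method improves on it in the worst case unless P = NP.

Line switching is known to be NP-hard because of steady-state flow constraints [13], [14], which play no role here. Robust stability and stabilization problems are NP-hard for general matrices [15], [16]. Those results do not apply directly to swing equations, whose structure makes every instance stable once the certificate holds. Our inapproximability result is modeled on Roughgarden's theorem that the trivial algorithm is optimal for designing selfish-routing networks [17].

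The proofs use three known ideas. Consensus is stable when each agent has gain at most one [18]. A loop gain above one is destabilized by a suitable delay [19]. A small hopping asymmetry accumulates exponentially along a chain [20]. Our contributions are as follows.

- **Universal Braess's Paradox:** Any family of topologies is the stable family of some network with a prescribed uniform R/X ratio $\rho>0$ and arbitrarily small line angles. The network can be series-parallel, with a single microgrid violating the certificate.
- **Sharp Complexity Threshold:** Three switching problems are trivial in the two cases covered by [2], namely lossless networks and certified networks. They are complete for NP, coNP, and PSPACE once both hypotheses are relaxed by any fixed amount.
- **Limits of Coordinated Control:** It is NP-hard to distinguish networks that need only a fraction $\epsilon$ of the certified damping from networks in which every fraction in $[\epsilon,1-\epsilon]$ fails. This holds both for the best topology and for the worst one.

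Section II describes the model. Section III relates the spectrum of the Jacobian to a random walk and states a synthesis result. Section IV contains the main theorems, Section V gives examples, and Section VI concludes the paper.

## II. Background

### A. Notations

We write $j=\sqrt{-1}$ and $\mathbb C_+=\{s:\Re s\ge0\}$. The norm $\|\cdot\|$ of a matrix is its largest absolute row sum. The distance from $y\in\mathbb R$ to the nearest integer is $\langle y\rangle$. A *formula* is a conjunction of clauses, each a nonempty disjunction of literals on distinct variables.

### B. Multi-Microgrid Model

Microgrids $1,\dots,n$ are the nodes of a connected graph. Line $(i,k)$ has admittance $g_{ik}-jb_{ik}$ with $g_{ik}\ge0$ and $b_{ik}>0$, so its R/X ratio is $g_{ik}/b_{ik}$. With $\delta_{ik}=\delta_i-\delta_k$, the model of [2] without shunts is

$$m_i\ddot\delta_i+d_i\dot\delta_i=P_{s_i}-\sum_{k\sim i}\Big[g_{ik}V_i^2-V_iV_k\big(g_{ik}\cos\delta_{ik}-b_{ik}\sin\delta_{ik}\big)\Big].\tag{1}$$

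The inertia $m_i$ and the damping $d_i$ are positive, and the voltage magnitudes $V_i$ are constant. Any angle vector $\delta^*$ is an EP for suitable setpoints $P_{s_i}$. At an EP, each line has two weights, one for each direction:

$$w_{ik}=V_iV_k\big(b_{ik}\cos\delta^*_{ik}+g_{ik}\sin\delta^*_{ik}\big).\tag{2}$$

**Definition 1 (switched multi-μG).** A switched multi-μG is a network (1) with an EP $\delta^*$ and $h$ designated *switchable* lines, such that:

1. all weights (2) are positive;
2. the two ends of each switchable line have the same voltage phasor;
3. the graph is connected without the switchable lines.

A *topology* is a vector $x\in\{0,1\}^h$, where $x_e=1$ means that line $e$ is closed.

The first requirement is the standing assumption of [2]. By the second, the switchable lines carry no current. Hence $\delta^*$ is an EP of every topology, with the same setpoints and flows.

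## III. Linearization and Spectrum of Jacobian

### A. Linearization

For a given topology, put $L_{ik}=-w_{ik}$ on the lines in service and $L_{ii}=\sum_k w_{ik}$. The eigenvalues of the Jacobian $J$ of (1) are the zeros of $\det(s^2M+sD+L)$, where $M=\operatorname{diag}(m_i)$ and $D=\operatorname{diag}(d_i)$.

The zero at $s=0$ is simple. Indeed, the derivative there is $\operatorname{tr}(\operatorname{adj}(L)D)$, and the principal minors of $L$ of order $n-1$ are positive. We call a topology *stable* if all other eigenvalues have negative real part. The EP is then locally asymptotically stable modulo a common angle shift. We call it *unstable* if some eigenvalue has positive real part.

Define the *certificate ratio* $\kappa_i=2m_iL_{ii}/d_i^2$. By [2, Theorem 1], a topology is stable if all lines are lossless, or if

$$\kappa_i\le1\qquad\text{for all }i.\tag{3}$$

In [2], $L_{ii}$ is written as $-Q_i-V_i^2B_{ii}$, in terms of reactive power and self-susceptance. Closing a switchable line can only increase $\kappa_i$. Thus (3), checked with all lines closed, certifies all $2^h$ topologies.

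### B. A Random Walk Induced by $L$

Let $T_i(s)=L_{ii}/(m_is^2+d_is+L_{ii})$. We have

$$|L_{ii}-m_i\omega^2+jd_i\omega|^2-L_{ii}^2=\omega^2\big(m_i^2\omega^2+d_i^2(1-\kappa_i)\big).$$

By the maximum principle, $\kappa_i\le1$ holds if and only if $|T_i|\le1$ on $\mathbb C_+$.

Suppose that $\kappa_i\le 1$ for all $i>N$, where $N\ge1$. Let $(X_t)$ be the random walk that moves from $i$ to $k$ with probability $w_{ik}/L_{ii}$. Let $t^*\ge1$ be the first positive time at which it is in $\{1,\dots,N\}$. For $i,k\le N$, define

$$R_{ik}(s)=\mathbb E_i\Big[\mathbf 1\{X_{t^*}=k\}\prod_{0<t<t^*}T_{X_t}(s)\Big],\qquad A=\operatorname{diag}(T_1,\dots,T_N)\,R.\tag{4}$$

**Lemma 1.** *The matrix $R$ is rational, has no poles in $\mathbb C_+$, and satisfies $\|R\|\le1$ there. A point $s\in\mathbb C_+$ is an eigenvalue of $J$ if and only if $\det(I-A(s))=0$.*

*Proof.* Divide row $i$ of $s^2M+sD+L$ by $m_is^2+d_is+L_{ii}$, which does not vanish on $\mathbb C_+$. This gives $I-\operatorname{diag}(T_i)\mathsf P$, where $\mathsf P$ is the transition matrix of the walk. On the nodes $i>N$, the matrix $\operatorname{diag}(T_i)\mathsf P$ is dominated entrywise by a proper principal submatrix of the irreducible stochastic matrix $\mathsf P$. Its Neumann series therefore converges. Expanding this series shows that the Schur complement is $I-A(s)$. The norm bound follows from (4). ∎

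### C. Synthesis of a Prescribed Loop Gain

From now on, fix rational numbers $\rho>0$ and $\epsilon\in(0,1/2)$. Constants and degrees of polynomials may depend on them. Put

$$\mathcal K=[\epsilon,1/\epsilon]^2,\qquad \mathcal K^+=\{(m,d)\in\mathcal K:\ 2m\ge(1+\epsilon)d^2\}.$$

**Definition 2 (admissible network).** A switched multi-μG is admissible, with $N$ *tunable* microgrids, if the following hold.

- (A1) All $V_i=1$, and every node has degree at most three. Every line has R/X ratio $\rho$ and $|\delta_{ik}^*|\le\epsilon$.
- (A2) Each microgrid $i\le N$ has $L_{ii}=1$ in every topology. Its *setting* $(m_i,d_i)$ is left free.
- (A3) Each other microgrid has fixed parameters, with $\kappa_i\le1/2$ in every topology.

A setting in $\mathcal K^+$ thus violates (3) by a factor of at least $1+\epsilon$. All networks that we construct have rational parameters and phasors. The stated running times allow all numerators and denominators to be written in unary.

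For $(m,d)\in\mathcal K$, let $p(s)=ms^2+ds+1$. For settings in $\mathcal K$, let $\Pi=p_1\cdots p_N$. By compactness, there are rational constants $\mu\in(0,1)$ and $c_0$ with $|p|\ge\mu$ and $|p'/p|\le c_0$ on $\mathbb C_+$. Put $\bar\omega=2/\epsilon$, $\omega_0=\epsilon^3$, and $\theta=1-\epsilon^9/16$. Then

$$|\Pi(j\omega)|\ge1-N\omega^2/\epsilon\ \text{ for all }\omega,\qquad |p(j\omega)|\ge2\ \text{ for }\omega\ge\bar\omega,\tag{5}$$

$$|p(j\omega)|\le\theta\quad\text{for }\omega\in[\omega_0/2,\omega_0]\text{ and }(m,d)\in\mathcal K^+.\tag{6}$$

The bounds (5) follow from the real and imaginary parts of $p(j\omega)$. For (6), use $|p(j\omega)|^2=1-(2m-d^2)\omega^2+m^2\omega^4\le1-\epsilon^3\omega^2/2$. In particular, $\mu\le\theta$.

**Definition 3 (delay circuit).** A delay circuit is a finite directed graph through which a token travels from an entry arc to an exit arc. Its vertices are of five kinds.

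- A *split* sends the token to one of two outputs with given probabilities.
- A *merge* joins two inputs.
- A *delay* holds the token for a given time.
- An *absorber* marks the token and passes it on.
- *Gate* $e$ has outputs $0$ and $1$, and sends the token to output $x_e$. There is exactly one gate for each $e=1,\dots,h$.

Only merges have more than one input, and only splits and gates have more than one output. For every $x$, the exit must be reachable from every vertex. The circuit has *size at most $S$* if $S$ bounds the number of vertices, each delay, and the expected number of steps for every $x$. Its *transfer function* is

$$K_x(s)=\mathbb E\big[e^{-s\cdot(\text{total delay})}\,\mathbf 1\{\text{the token is never marked}\}\big].$$

The next proposition turns any such circuit into a power network.

**Proposition 1.** *Take a delay circuit of size at most $S$ whose probabilities and delays can be approximated in polynomial time. Let $N\ge1$ and $\gamma\in(0,1)$. In time polynomial in $S$, $2^N$, and $1/\gamma$, one can construct an admissible network with $N$ tunable microgrids such that, for every topology $x$ and all settings in $\mathcal K$:*

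*(i) if $|K_x(j\omega)|\le|\Pi(j\omega)|-\gamma$ for all $\omega\ge0$, then $x$ is stable;*

*(ii) if $|K_x(j\omega)|\ge|\Pi(j\omega)|+\gamma$ for some $\omega\ge0$, then $x$ is unstable.*

*If the circuit is two-terminal series-parallel, then the network is series-parallel.*

*Proof.* See Appendix A. ∎

## IV. Stability of Switched Multi-Microgrid Networks

### A. The Main Theorems

**Theorem 1.** *Let $\Phi$ be a formula in $h$ variables with at most $C$ clauses ($C\ge2$), each with at most $r$ literals. In time polynomial in $h$ and $C^r$, one can construct an admissible network with $h$ switchable lines and $O(r\log C)$ tunable microgrids such that:*

*(a) if $x$ satisfies $\Phi$, then $x$ is stable for all settings in $\mathcal K$;*

*(b) otherwise, $x$ is unstable for all settings in $\mathcal K^+$.*

*Proof.* See Appendix B. ∎

**Remark 1.** Every family of topologies is the solution set of a formula: use one clause to exclude each unwanted $x$. Thus the topologies can be divided into two classes in any way whatsoever. On the first class, the certificate is unnecessary throughout $\mathcal K$. On the second, for a common setting in $\mathcal K$, it is necessary up to the factor $1+\epsilon$.

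At a fixed setting, one violating microgrid and a very sparse graph are enough.

**Theorem 2.** *Fix a rational $(m,d)\in\mathcal K$ with $2m>d^2$. For any formula $\Phi$, one can construct in polynomial time a series-parallel admissible network with one tunable microgrid that has the following property. At the setting $(m,d)$, a topology is stable if it satisfies $\Phi$, and unstable otherwise.*

*Proof.* See Appendix C. ∎

Call a network *secure* if all of its topologies are stable. Fix a prime $\nu>1+\bar\omega/\omega_0$. Call a graph *cycle-colorable* if its vertices can be labeled by residues modulo $\nu$ so that adjacent labels differ by $\pm1$. Such a labeling is a homomorphism to an odd cycle, and deciding whether one exists is NP-complete [21]. Joining components by bridges does not change the answer, so connected graphs suffice.

**Theorem 3.** *For any connected graph $\mathcal H$ with at least two vertices, one can construct in polynomial time an admissible network with one tunable microgrid such that:*

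*(a) if $\mathcal H$ is not cycle-colorable, the network is secure for every setting in $\mathcal K$;*

*(b) otherwise, some topology is unstable for every setting in $\mathcal K^+$.*

*Proof.* See Appendix D. ∎

### B. Consequences for Coordinated Control

Consider three decision problems for switched multi-μGs with rational data.

- DESIGN: Is some topology stable?
- SECURITY: Is every topology stable?
- TRANSITION: Can one given stable topology be reached from another, switching one line at a time and visiting only stable topologies?

**Corollary 1.** *Fix rational $\rho\ge0$ and $\kappa>0$. Restrict these problems to networks in which every line has R/X ratio $\rho$, and $\kappa_i\le\kappa$ for every microgrid and topology.*

*(a) If $\rho=0$ or $\kappa\le1$, the answer to all three is always yes.*

*(b) If $\rho>0$ and $\kappa>1$, then DESIGN is NP-complete, SECURITY is coNP-complete, and TRANSITION is PSPACE-complete.*

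*Part (b) holds with unary data and only one microgrid violating (3). For DESIGN and TRANSITION, it also holds on series-parallel graphs.*

*Proof.* Part (a) is [2, Theorem 1]. For (b), the stability of one topology can be decided in polynomial time by applying the Hurwitz determinant test to $\det(s^2M+sD+L)/s$. This gives membership in the three classes, using Savitch's theorem for the last.

For hardness, take $\epsilon\le\kappa-1$ and $(m,d)=((1+\epsilon)/2,1)\in\mathcal K^+$. Theorem 2 reduces satisfiability to DESIGN. Theorem 3 reduces the complement of cycle-colorability to SECURITY. Finally, it is PSPACE-complete to decide whether two solutions of a formula with three literals per clause are joined by single-variable flips through solutions [22]. Theorem 2 reduces this problem to TRANSITION. ∎

**Corollary 2.** *Consider admissible networks whose tunable microgrids have inertia $1/2$ and a common damping $d$, so that (3) reads $d\ge1$. In each of the following pairs, it is NP-hard to distinguish the two alternatives.*

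*(a) Some topology is stable for all $d\ge\epsilon$; or every topology is unstable for all $d\in[\epsilon,1-\epsilon]$.*

*(b) The network is secure for all $d\ge\epsilon$; or some topology is unstable for all $d\in[\epsilon,1-\epsilon]$.*

*Proof.* The setting $(1/2,d)$ lies in $\mathcal K$ for $d\in[\epsilon,1]$, and in $\mathcal K^+$ for $d\in[\epsilon,1-\epsilon]$. Values $d\ge1$ are covered by (3). Apply Theorem 1 with $r=3$ for (a), and Theorem 3 for (b). ∎

**Remark 2.** Take $\epsilon=0.01$, and consider the admissible networks that are secure at every damping above 1% of the certified value. Unless P = NP, no sound polynomial-time test confirms the security of all of them, even at 99% of that value. Unless NP = coNP, the same holds for any sound certificate of polynomial length that can be checked in polynomial time, however it is found. Otherwise, Theorem 3 would give short proofs of non-colorability.

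### C. Intuition and Paradox Behind the Theorems

- ***Note 1:*** A microgrid that violates (3) amplifies oscillations in a band of frequencies. Certified microgrids cannot amplify. They can, however, delay an oscillation and return it to its source in phase.
- ***Note 2:*** Losses give this return path a direction. Even with a uniform R/X ratio, one angle step of $2\phi$ creates more asymmetry than two steps of $-\phi$ remove. Repeating this pattern gives an almost one-way link with no net angle difference.
- ***Note 3:*** One switch can take part in many clauses, because each clause is tested at its own frequency.
- ***Note 4:*** In two-terminal selfish routing, Braess's Paradox cannot occur on series-parallel graphs [23]. By Theorem 2, these graphs offer no such protection here.
- ***Note 5:*** The constructions use line strengths and time constants that span ranges polynomial in the network size. The guaranteed growth rates are only inverse polynomial. The theorems limit what can be guaranteed for model (1), and they make no claim about typical feeders.

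## V. Illustrative Examples

### A. A Paradox with Three Microgrids

Let $V_i=1$, $\delta^*=(0,-\pi/6,0)$, $M=\operatorname{diag}(4,1,2)$, and $D=M/3$. Line $(1,2)$ has $g=7$ and $b=3\sqrt3$. Line $(2,3)$ is lossless with $b=4/\sqrt3$. The switchable line $(1,3)$ is lossless with $b=4$. Then $w_{12}=8$, $w_{21}=1$, $w_{23}=w_{32}=2$, and $w_{13}=w_{31}=4$.

With the switch open, multiplying rows 2 and 3 by $8$ makes $s^2M+sD+L$ symmetric. It is then the pencil of a lossless network, so the topology is stable.

With the switch closed, $M^{-1}L$ is circulant with first row $(3,-2,-1)$. Its nonzero eigenvalues are $z=9/2\pm j\sqrt3/2$. The equation $s^2+s/3+z=0$ has a root with positive real part exactly when $(\Im z)^2>\Re z/9$, which holds here. Closing an unloaded, lossless line therefore destabilizes the system.

In this example the closed topology has $\kappa_i=54$. Theorem 2 with $\Phi=\neg x_1$ gives the same effect with a single ratio barely above one.

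### B. Parity and Long Switching Sequences

Apply Theorem 2 to the family of topologies with an even number of closed lines. In the resulting network, every switching operation reverses stability, whether it opens a line or closes one.

There are also formulas of polynomial length with two solutions whose shortest connecting path has exponential length [22]. Theorem 2 turns these into networks where a safe switching sequence exists but needs exponentially many operations in $h$.

## VI. Conclusions

We have shown that, for lossy fixed-voltage swing equations, the certificate of Gholami and Sun marks a sharp boundary. When it holds with all lines closed, every topology is stable. When one microgrid misses it by any margin, the stable topologies can form an arbitrary family, and the basic switching problems are intractable under standard complexity assumptions. In the worst case, efficient coordination cannot guarantee even a small saving in damping over the local rule. Better guarantees must therefore use more than small losses, small angles, and bounded degree. It remains open whether the same phenomena occur when all line and interface parameters lie within a fixed factor of each other.

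## Appendix A: Proof of Proposition 1

We first build an almost one-way link.

**Lemma 2.** *For each integer $q\ge2$ and each $W\in(0,q^4]$, there is a path with nodes $0,\dots,l$, where $l=O(\log q)$, that satisfies (A1), has both ends at angle zero, and has these properties:*

*(i) $w_{01}=W$ and $w_{l,l-1}\le q^{-2}$;*

*(ii) the walk started at node $1$ hits $0$ before $l$ with probability at most $q^{-2}$, and reaches an end within $l^2$ steps on average.*

*Proof.* Fix $\phi>0$ with rational sine and cosine such that $2\phi\le\epsilon$ and $\rho\tan2\phi<1$. Give the nodes the angles $0,-2\phi,-\phi,0,-2\phi,-\phi,\dots$. By (2), a line with angle drop $y$ has positive weights satisfying

$$\log\frac{w_{t-1,t}}{w_{t,t-1}}=f(y):=2\operatorname{artanh}(\rho\tan y),$$

whatever its susceptance. The function $f$ is odd, and strictly convex on $[0,2\phi]$. Hence $\Gamma:=e^{f(2\phi)-2f(\phi)}>1$. Let $l$ be the least positive multiple of three with $\Gamma^{l/3}\ge lq^8$.

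Let $\pi_t$ be the product of the first $t$ weight ratios, so that $\pi_0=1$ and $\pi_l=\Gamma^{l/3}$. Put $c_t=\pi_{t-1}w_{t-1,t}=\pi_tw_{t,t-1}$. Choose the susceptances so that $c_1=W$ and $c_t=lq^2W$ for $t\ge2$. Then $w_{l,l-1}=c_l/\pi_l\le q^{-2}$, which proves (i).

Inside the path, the walk is the reversible walk with conductances $c_t$. By the series formula [24, Ch. 2], it hits $0$ first with probability

$$\frac{\sum_{t\ge2}c_t^{-1}}{\sum_{t\ge1}c_t^{-1}}\le q^{-2}.$$

Its duration is dominated by that of a symmetric walk reflected at node $1$, whose mean is $(l-1)^2$. ∎

We call this path a *link of weight $W$*. We now prove the proposition in five steps.

**Step 1: Constants and the ideal loop.** Put

$$\zeta=\frac{\gamma}{20N}\Big(\frac\mu2\Big)^N,\qquad \omega_-=\frac{\sqrt{\epsilon\zeta}}3,\qquad \mathcal R=\{s\in\mathbb C_+:\omega_-\le|s|\le\bar\omega+1\}.$$

The mean total delay of the circuit is at most $S^2$. Hence, on $\mathbb C_+$, the function $G=K_x/\Pi$ satisfies $|G|\le\mu^{-N}$ and $|G'|\le B:=\mu^{-N}(S^2+Nc_0)$. Choose a polynomially bounded integer $\Lambda$ with

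$$\frac{4+N\log(1/\mu)}{\Lambda}\le\min\Big\{\frac{\gamma}{20B},\ \frac12\sqrt{\frac{\gamma\epsilon}N}\Big\}.\tag{7}$$

A *guard* is a split followed by a merge, where one branch has probability $\zeta/2$ and contains an absorber. Form a closed loop consisting of tunable vertex $1$, a guard, tunable vertex $2$, a guard, and so on. After the guard of vertex $N$, insert the given circuit and a delay $\Lambda$, and return to vertex $1$.

If the guards are ignored, the analog of $R$ for this loop is the matrix $\hat R$ whose only nonzero entries are

$$\hat R_{i,i+1}=1\quad(i<N),\qquad \hat R_{N,1}=e^{-\Lambda s}K_x(s).$$

**Step 2: The network.** Let $q$ be a large integer, chosen in Step 3. Replace each delay $\tau$ by $n_\tau\ge1$ *lag* vertices in series, where $|n_\tau-q\tau|\le2$. Make every vertex a microgrid at angle zero, and every arc a link. Links have weight one, with three exceptions.

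- The links leaving a split have weights equal to its probabilities, rounded to positive multiples of $q^{-2}$ that sum to one.
- Gate $e$ consists of two microgrids at angle zero, joined by switchable line $e$ with susceptance $q^2$ and R/X ratio $\rho$. The first carries the input and output $0$. The second carries output $1$, whose link has weight $q^4$.
- The link leaving a tunable microgrid has the weight in $[1-q^{-2},1]$ that makes $L_{ii}=1$.

At lags and absorbers, $L_{ii}$ does not depend on $x$. There, set $d_i=2aL_{ii}$ and $m_i=a^2L_{ii}$, so that $T_i=(1+as)^{-2}$ and $\kappa_i=1/2$. Use $a=1/(2q)$ at lags and $a=q$ at absorbers.

Call the remaining non-tunable microgrids *fast*; they include the interior nodes of links. Let $\underline L_i$ and $\overline L_i$ be the least and greatest values of $L_{ii}$ over all topologies. Set $d_i=\underline L_i/q^3$ and $m_i=d_i^2/(4\overline L_i)$. Then $\kappa_i\le1/2$, and on $\mathcal R$,

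$$|1-T_i(s)|\le|m_is^2+d_is|/L_{ii}=O(q^{-3}).$$

Choose the setpoints so that these angles form an EP. The graph is connected with all switches open, since the exit is then reachable from every vertex. Thus the network is admissible. Since $l=O(\log q)$, its data are ratios of integers of size $q^{O(1)}$. Subdividing arcs and closing the loop preserve the series-parallel property.

**Step 3: Approximation.** Put $S_1=S^2+\Lambda$. Between consecutive tunable vertices, the token visits $O(qS_1)$ vertices on average.

At each vertex, the random walk can be coupled to make the same move as the token, except with probability $O(q^{-2})$. This accounts for rounding, entering a link backwards, returning from a link, and making the wrong move at either end of a closed switch. The coupling therefore fails with probability $O(S_1/q)$.

All factors in (4) have modulus at most one, so errors in the individual factors add. When the coupling succeeds, there are four sources of error on $\mathcal R$.

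1. The walk makes $O(qS_1\log^2q)$ visits to fast nodes on average. Replacing their factors by one costs $O(S_1/q)$.
2. For $y\in\mathbb C_+$, we have $|(1+y)^{-1}-e^{-y}|\le|\int_0^yze^{-z}dz|\le|y|^2/2$. Hence the lags of a delay $\tau$ differ from $e^{-\tau s}$ by $O((1+\tau)/q)$. The mean total cost is $O(S_1/q)$.
3. A path through an absorber contributes at most $(q\omega_-)^{-2}$ instead of zero.
4. Ignoring the guard costs at most $\zeta/2$.

Take $q$ to be a large constant multiple of $S_1/\zeta$, with $q^2>8/(\epsilon\zeta)$. Then the coupling fails with probability at most $\zeta/4$, and

$$\|R(s)-\hat R(s)\|\le\zeta\qquad\text{for all }s\in\mathcal R\text{ and all }x.\tag{8}$$

The guards control low frequencies. From each tunable microgrid, the walk visits the absorber of the next guard before time $t^*$ with probability at least $\zeta/4$. That absorber has $|T_i(j\omega)|=1/(1+q^2\omega^2)$. Therefore

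$$\|R(j\omega)\|\le1-\frac\zeta8\min\{1,q^2\omega^2\}<1-\frac{\omega^2}\epsilon\qquad(0<\omega\le\omega_-).\tag{9}$$

**Step 4: Proof of (i).** Let $\hat A=\operatorname{diag}(1/p_i)\hat R$. Then $\hat A^N=e^{-\Lambda s}G(s)I$. Both $A$ and $\hat A$ have norm at most $1/\mu$ on $\mathbb C_+$.

Since $|K_x|\le1$, the hypothesis gives $|G(j\omega)|\le1/(1+\gamma)\le1-\gamma/2$. By (8), for $\omega\in[\omega_-,\bar\omega]$,

$$\|A(j\omega)^N\|\le1-\gamma/2+N\zeta\mu^{-N}<1.$$

For all other $\omega>0$, we have $\|A(j\omega)\|<1$ by (9) and by (5) applied to each $p_i$. Negative frequencies follow by conjugation, and $\|A(0)\|=1$.

The function $\|A(s)^N\|$ is continuous on $\mathbb C_+$, is subharmonic in its interior, and tends to zero at infinity. By the strong maximum principle, it is below one on $\mathbb C_+\setminus\{0\}$. Lemma 1 now gives stability.

**Step 5: Proof of (ii).** At the given frequency, $|\Pi(j\omega)|\le1-\gamma$. Hence $|G(j\omega)|\ge1+\gamma$, and (5) gives $\sqrt{\gamma\epsilon/N}\le\omega\le\bar\omega$.

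Choose $s_0$ with $e^{\Lambda s_0}=G(j\omega)$ and $|\Im s_0-\omega|\le\pi/\Lambda$. Then $\gamma/2\le\Lambda\Re s_0\le N\log(1/\mu)$. The disk $|s-s_0|\le\gamma/(4\Lambda)$ thus lies in the open right half plane. By (7), it is contained in $\mathcal R$, and $|G(s)-G(j\omega)|\le\gamma/20$ on it.

We have $\det(I-\hat A)=1-e^{-\Lambda s}G(s)$. Replace the rows of $\hat A$ by those of $A$ one at a time, and bound each determinant by the product of its absolute row sums. By (8), the determinant changes by at most $N\zeta(2/\mu)^N=\gamma/20$. On the disk, therefore,

$$\big|\det(I-A(s))-\big(1-e^{-\Lambda(s-s_0)}\big)\big|\le\gamma/10.$$

On its boundary, $|1-e^{-\Lambda(s-s_0)}|\ge\gamma/8$. By Rouché's theorem, $\det(I-A)$ has a zero in the disk. By Lemma 1, this zero is an eigenvalue of $J$. ∎

## Appendix B: Proof of Theorem 1

Let $N$ be the least integer with $8\theta^N\le C^{-r-1}$, so that $N=O(r\log C)$. Put

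$$\omega_1=\tfrac12\min\{\omega_0,\sqrt{\epsilon/N}\},\qquad \beta=\frac{\mu^N\omega_1}{4C\bar\omega},\qquad \tau_c=\frac{2\pi}{\omega_0}+\frac{\pi c}{C\bar\omega}\quad(1\le c\le C).$$

**Step 1: Resonators.** In a *resonator of type $c$*, the token leaves with probability $\beta$. Otherwise it waits for time $\tau_c$ and tries again. The transfer function is

$$E_c(s)=\frac{\beta}{1-(1-\beta)e^{-s\tau_c}}.$$

At the frequency $2\pi/\tau_c\in[\omega_0/2,\omega_0]$, it equals one. For $|z|=1$, we have $|1-(1-\beta)z|^2=\beta^2+(1-\beta)|1-z|^2$. Hence

$$|E_c(j\omega)|\le\min\{1,\ \beta/\langle\omega\tau_c/2\pi\rangle\}.$$

Let $c\ne c'$ and $\omega\in[\omega_1,\bar\omega]$. Then $\omega|\tau_c-\tau_{c'}|/2\pi$ lies in $[\omega_1/(2C\bar\omega),1/2]$. So one of $\langle\omega\tau_c/2\pi\rangle$ and $\langle\omega\tau_{c'}/2\pi\rangle$ is at least $\omega_1/(4C\bar\omega)$, and

$$|E_c(j\omega)E_{c'}(j\omega)|\le\mu^N.\tag{10}$$

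**Step 2: The circuit.** For each clause $c$, lay a route from the entry to the exit through the gates of its variables, in increasing order. The route leaves each gate by the output that makes the corresponding literal false. Each of its at most $r+1$ segments contains a resonator of type $c$. Segments with a common end are joined by merges.

To *discard* the token means to send it to the exit through an absorber. At the entry, discard it with probability $1/2$. After that, at the entry and at every gate output, draw $c\in\{1,\dots,C\}$ uniformly. The token follows the segment of route $c$ that starts there, and is discarded if there is none.

Gate indices increase along every path. The size of the circuit is therefore polynomial in $h$, $C$, and $1/\beta$.

**Step 3: The two cases.** The function $K_x$ is a sum over sequences of segments from entry to exit. Each term is the probability of the sequence times the product of its resonator functions. A sequence using only route $c$ is possible exactly when $x$ falsifies clause $c$.

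Suppose that $x$ satisfies $\Phi$. Then every sequence contains two types of resonator. On $[\omega_1,\bar\omega]$, (10) gives $|K_x|\le\mu^N/2$, while $|\Pi|\ge\mu^N$. At all other frequencies, $|K_x|\le1/2$, and $|\Pi|\ge3/4$ by (5).

Suppose instead that $x$ falsifies clause $c$, and take $\omega=2\pi/\tau_c$. Route $c$ contributes a real term of at least $C^{-r-1}/2$. Every other sequence contains a resonator of another type, whose modulus is at most $\mu^N$ by (10). Hence

$$|K_x(j\omega)|\ge\tfrac12(C^{-r-1}-\mu^N)\ge3\theta^N.$$

For settings in $\mathcal K^+$, (6) gives $|\Pi(j\omega)|\le\theta^N$.

In both cases, Proposition 1 applies with $\gamma=\mu^N/4$. The quantities $2^N$, $1/\gamma$, and $1/\beta$ are all $C^{O(r)}$. ∎

## Appendix C: Proof of Theorem 2

In this proof, constants may also depend on $(m,d)$. Put $\omega_*^2=(2m-d^2)/(2m^2)$ and $\mu_*^2=1-m^2\omega_*^4\in(0,1)$. For $\omega\ge0$ and $u=|\omega-\omega_*|/\omega_*$,

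$$|p(j\omega)|^2=\mu_*^2+m^2(\omega^2-\omega_*^2)^2\ge\mu_*^2+(1-\mu_*^2)u^2.\tag{11}$$

**Step 1: Encoding the clauses.** Let $\Phi$ have $C$ clauses. Let $\ell_c(x)$ be $1/2$ minus the number of true literals in clause $c$. (If there are no clauses, take $C=1$ and $\ell_1=-1/2$.) With $x_0=1$, write $\ell_c(x)=\sum_{e=0}^ha_{ce}x_e$, where $|a_{ce}|\le h+1$.

Consider the Fejér kernel $F(y)=|\frac1{2C}\sum_{t=0}^{2C-1}e^{jty}|^2$. Its $2C$ translates by multiples of $\pi/C$ sum to one. Its Fourier coefficients are nonnegative and sum to $F(0)=1$. With $y_c=\pi(2c-1)/(2C)$, define

$$F_c(y)=F(y-y_c)+F(y+y_c)=\sum_{t=0}^{2C-1}f_{ct}\cos ty.$$

Then $F_c\ge0$, $\sum_cF_c=1$, $F_c(y_c)=1$, and $\sum_t|f_{ct}|\le2$. The numbers $\alpha_{et}=\sum_ca_{ce}f_{ct}$ therefore satisfy $\sum_t|\alpha_{et}|\le2C(h+1)$.

**Step 2: The circuit.** Put $Z=2C(h+1)^2$ and $\eta=\mu_*(1-\mu_*^2)/(22Z)$. Let $U$ be a large constant multiple of $Z^2$.

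The token goes directly to the exit with probability $\mu_*$. It enters a side branch with probability $\eta$, and otherwise passes through an absorber. In the side branch, it proceeds as follows.

1. It draws $e\in\{0,\dots,h\}$ uniformly.
2. If $e\ge1$, it passes gate $e$. Output $0$ contains an absorber, and the two outputs then merge.
3. It draws $t$ with probability $|\alpha_{et}|/(2C(h+1))$, and passes through an absorber with the remaining probability.
4. Having drawn $t$, it waits for time $tU$, and for an additional $\pi/\omega_*$ if $\alpha_{et}<0$.

Implement each choice by nested split–merge pairs. The circuit is then two-terminal series-parallel and has polynomial size.

Its transfer function is $K_x=\mu_*+\eta H_x$, where $H_x$ is that of the side branch. Since $|e^{-j\pi\omega/\omega_*}+1|\le\pi u$,

$$\Big|\Re H_x(j\omega)-\frac1Z\sum_cF_c(U\omega)\,\ell_c(x)\Big|\le\pi u.\tag{12}$$

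**Step 3: The two cases.** If $x$ satisfies $\Phi$, then every $\ell_c(x)\le-1/2$. By (11), (12), and $|H_x|\le1$,

$$|p|^2-|K_x|^2\ge\frac{\mu_*\eta}Z+(1-\mu_*^2)u^2-2\pi\eta u-\eta^2\ge\frac{\mu_*\eta}Z-\frac{11\eta^2}{1-\mu_*^2}=\frac{\mu_*\eta}{2Z}.$$

As $|K_x|\le1$, it follows that $|p|-|K_x|\ge\gamma:=\mu_*\eta/(6Z)$ for all $\omega\ge0$.

If $x$ falsifies clause $c$, choose $\omega\in[\omega_*,\omega_*+2\pi/U]$ with $U\omega\equiv y_c\pmod{2\pi}$. By (12), $|K_x(j\omega)|\ge\mu_*+\eta/(2Z)-O(1/U)$. Also, $|p(j\omega)|\le\mu_*+O(1/U)$. By the choice of $U$, the difference is at least $\gamma$.

Proposition 1 with $N=1$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

Let $\mathcal H$ have $n_0$ vertices, and choose a root $o$. Put

$$\tau_0=\frac{2\pi}{\omega_0},\quad \xi=\frac{1-\theta}2,\quad \omega_1=\sqrt{\frac{\epsilon\xi}2},\quad \sigma_0=\min\Big\{\frac{\omega_1}{\omega_0},\frac1{4\nu^3n_0^5}\Big\},\quad \beta=\mu\sigma_0^2.$$

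**Step 1: The circuit.** Use one gate for each ordered pair $(u,v)$ of adjacent vertices. Its *label* $a_{uv}$ is $1$ if the switch is open and $\nu-1$ if it is closed. A move from $u$ to $v$ passes this gate and takes time $a_{uv}\tau_0/\nu$.

At the entry, the token is discarded with probability $\xi$ and otherwise goes to $o$. Whenever it is at $o$, it exits with probability $\beta$ and otherwise performs a *round*. With probability $1/2$, a round is a delay $\tau_0$. Otherwise it is an excursion of the simple random walk on $\mathcal H$ from $o$ back to $o$.

An excursion has mean length at most $n_0^2$. It visits any given vertex with probability at least $n_0^{-2}$, because degrees and effective resistances are at most $n_0$ [24, Ch. 2]. In particular, the circuit has polynomial size. If $E_x$ is the transfer function of one round, then

$$K_x=\frac{(1-\xi)\beta}{1-(1-\beta)E_x}.$$

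**Step 2: The colorable case.** Let $\chi$ be a cycle-coloring. Choose $x$ so that $a_{uv}\equiv\chi(u)-\chi(v)\pmod\nu$. Every round then lasts a multiple of $\tau_0$, so $K_x(j\omega_0)=1-\xi$. By (6), this exceeds $|p(j\omega_0)|$ by at least $\xi$ for every setting in $\mathcal K^+$.

**Step 3: The non-colorable case.** Fix any $x$. We first show that the label sum of an excursion is nonzero modulo $\nu$ with probability at least $1/(\nu n_0^3)$.

For $v\ne o$, let $\chi(v)$ be a most likely residue of the label sum along the walk from $v$ until it hits $o$. Put $\chi(o)=0$. Since $\chi$ is not a cycle-coloring, some adjacent pair has $a_{uv}+\chi(v)\not\equiv\chi(u)$.

If $u=o$, the excursion has the nonzero sum $a_{uv}+\chi(v)$ with probability at least $1/(\nu n_0)$. If $u\ne o$, the sum from $u$ onward takes each of the two distinct values $\chi(u)$ and $a_{uv}+\chi(v)$ with probability at least $1/(\nu n_0)$. Whatever has accumulated before the first visit to $u$, one of these values makes the total nonzero. Since $u$ is visited with probability at least $n_0^{-2}$, the claim follows.

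Now let $\omega\in[\omega_1,\bar\omega]$. Write $\omega/\omega_0=l+\sigma$ with $l$ an integer and $|\sigma|\le1/2$. We use the inequality $1-\cos2\pi y\ge8\langle y\rangle^2$.

- If $|\sigma|\ge\sigma_0$, the pure-delay rounds give $1-\Re E_x(j\omega)\ge4\sigma_0^2$.
- If $|\sigma|<\sigma_0$, then $1\le l<\nu$. Since $\nu$ is prime, the claim gives $1-\Re E_x(jl\omega_0)\ge4/(\nu n_0)^3$. A round has mean duration at most $\tau_0n_0^2$, so $|E_x(j\omega)-E_x(jl\omega_0)|\le2\pi\sigma_0n_0^2\le2/(\nu n_0)^3$. Again $1-\Re E_x(j\omega)\ge4\sigma_0^2$.

Hence $|1-(1-\beta)E_x|\ge2\sigma_0^2$ on $[\omega_1,\bar\omega]$, and there $|K_x|\le\mu/2\le|p|-\mu/2$. At all other frequencies, $|K_x|\le1-\xi$, while $|p|\ge1-\xi/2$ by (5).

Proposition 1 with $N=1$ and $\gamma=\min\{\mu,\xi\}/2$ gives both (a) and (b). ∎
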